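\documentclass[aps,pra,11pt,notitlepage,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hpi}{\hat\pi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{\boldsymbol{1}\{#1\}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Sharp classical--quantum gaps in the optimality of leftover hashing}
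\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For 4*-universal hash functions, the smooth leftover hash lemma gives the trace-distance error of privacy amplification to within a constant factor [Regula and Cheng, arXiv:2611.33270]. We ask whether converses of this kind are quantum-proof: if the lemma is tight for a hash family under all classical side information, must it remain tight under quantum side information?
We show that it need not. Side information of dimension $d$ can widen the ratio between the bound and the true error by a factor of at most $\sqrt d$, and we construct strongly 3-universal families that attain this order while being tight, up to a universal constant, on every classical source. For a suitable i.i.d.\ source and all positive rates up to an explicit threshold, they exceed the error exponent of 4*-universal hashing by at least $\frac12\log d-\log3$.
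We then determine the ratio for tabulation hashing, a standard family that is not 4*-universal. With $c\geq2$ characters of $b$ bits and $m$ output bits, its worst-case value is of order $(1+\min\{b,\log d\}/m)^{(c-1)/2}$, with constants depending only on $c$. This rests on a two-sided leftover hash lemma for tabulation. It also gives the exact i.i.d.\ error exponent of tabulation against quantum side information at every positive rate, for input encodings of linear length whose character length diverges.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A recurring question in randomness extraction is whether a statement proved against classical adversaries survives when the adversary holds a quantum system. For security statements this has been studied in depth. Universal hashing remains secure~\cite{TSSR}, as does every one-bit extractor up to a loss in parameters~\cite{KT}, while some extractors fail~\cite{GKKRW}; the distinction can be expressed through operator space norms~\cite{BFS}.

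It has recently become possible to ask the same question about statements of \emph{optimality}. Regula and Tomamichel~\cite{RT} tightened the leftover hash lemma, and Regula and Cheng~\cite{RC} recast their bound as a half-quadratic hypothesis test. For a source $\rho_{XE}=\sum_x\ket x\!\bra x\otimes\rho_x$, the relevant quantity is
\begin{equation}\label{eq:pi}
 \hpi_k(\rho)\coloneqq\max\Big\{\sum_x\Tr M_x\rho_x \;\Big|\; 0\leq M_x\leq\id,\ \sum_xM_x^2\leq k\id\Big\}.
\end{equation}
The average trace-distance error $\Delta_\F(\rho)$ of a 2*-universal family $\F$ with $Z$ outputs is at most $\hpi_{Z/4}(\rho)$, and it is at least a third of this if $\F$ is 4*-universal~\cite{RC}. The latter fact makes Dupuis's error exponent~\cite{Dupuis} exact for such families; for random binning, the exponent was found concurrently by Cheng, Gao, Li, and Qiu~\cite{CGLQ}. Both works show that 2-universality alone does not imply a converse, and \cite{RC} leaves open how weak the hypothesis can be made.

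There is an obvious candidate for the weakest hypothesis, namely that the converse holds for classical side information. This is certainly necessary. There is also a reason to expect it to suffice: the operators $\rho_x$ are positive, whereas the familiar examples that separate scalar from matrix Khintchine inequalities are built from off-diagonal matrix units. We are thus led to ask:
\begin{quote}
\emph{If the leftover hash lemma is tight for a hash family against all classical adversaries, by how much can it overestimate the error against a quantum one?}
\end{quote}
We answer this up to constant factors, both in the worst case over hash families and for tabulation hashing.

\subsection{Summary of results}

Let $\Gamma_\F(d)$ be the largest ratio $\hpi_{Z/4}(\rho)/\Delta_\F(\rho)$ among sources with $\dim E\leq d$. We call it the \emph{gap} of $\F$. The value $\Gamma_\F(1)$ already accounts for classical side information of any size, and a short argument gives $\Gamma_\F(d)\leq\sqrt d\,\Gamma_\F(1)$.

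Our first result, Theorem~\ref{thm:sep}, is that classical tightness implies nothing stronger. For every power of two $d\geq2$ and every output length, there is a strongly 3-universal family with
\begin{equation}
 \Gamma_\F(1)\leq42,\qquad \Gamma_\F(d)\geq\tfrac16\sqrt d.
\end{equation}
The separation persists for error exponents. We give a source with $X$ uniform on an alphabet $\X$ such that, at rates $0<R\leq\log(|\X|/d^8)$, 4*-universal hashing has the exponent $\frac12(\log|\X|-\log d-R)$, whereas our families achieve at least
\begin{equation}
 \tfrac12\big(\log|\X|-2\log3-R\big).
\end{equation}
The adversary's $\log d$ qubits per copy thus cost $\log d$ bits of key under random binning, but fewer than $3.2$ bits under a family that matches random binning, up to a constant factor, on every classical source.

That family is designed for its source. Our second result shows that an unbounded gap also occurs for \emph{tabulation hashing}~\cite{CW,PT},
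\begin{equation}\label{eq:tab}
 f(x_1,\ldots,x_c)=g_1(x_1)\oplus\cdots\oplus g_c(x_c),
\end{equation}
where $c\geq2$ and the tables $g_a\colon\{0,1\}^b\to\{0,1\}^m$ are independent and either fully random or strongly 4-universal. Theorem~\ref{thm:tab} determines its error on every source to within a factor of $3^c$, by adding constraints to~\eqref{eq:pi} that are vacuous for commuting operators. From this we obtain in Theorem~\ref{thm:gap} that
\begin{equation}\label{eq:gapintro}
 \Gamma_{\rm tab}(d)=\Theta_c\bigg(\Big(1+\frac{\min\{b,\log d\}}{m}\Big)^{\frac{c-1}2}\bigg).
\end{equation}
The gap is therefore unbounded for short keys. However, it is bounded when $c$ is fixed and the key is a fixed fraction of the input, so in that regime the constant-factor converse of~\cite{RC} extends to a family that is only three-wise independent. For i.i.d.\ sources encoded into $O(n)$ bits, any diverging character length $b$ is enough for Dupuis's exponent to be exact (Corollary~\ref{cor:exp}).

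Several of our tools have precedents. We use the truncation method of Haagerup and Musat~\cite{HM}, which was brought to privacy amplification in~\cite{RC}. The additional constraints for tabulation involve the block-matrix norms of the iterated non-commutative Khintchine inequality~\cite{HP,Pisier}. Scalar moment bounds for tabulation are known~\cite{BCLMO,HT}, and the case $d=1$ of~\eqref{eq:gapintro} is what they would lead one to expect. The factor $\sqrt d$ between rank-one and independent sign matrices is the one behind the theorem of Gordon and Lewis on Schatten classes~\cite{GL}. The main new work lies in realising that factor with positive operators and actual hash functions, and in finding exactly how far positivity suppresses it for tabulation.

\section{Preliminaries}

\subsection{States and tests}

All spaces are finite-dimensional and logarithms are binary. We write $\|\cdot\|$ for the operator norm and for the Euclidean norm of a vector, $\|\cdot\|_p$ for Schatten norms, and $\avg$ for a uniform average. A \emph{source} is a family $\rho=(\rho_x)_{x\in\X}$ of positive semidefinite operators on $E$ of total trace one. A \emph{test} is a family $M=(M_x)_x$ of Hermitian operators, and $\pair M\rho\coloneqq\sum_x\Tr M_x\rho_x$. We call a test \emph{$k$-feasible} if
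\begin{equation}
 \|M_x\|\leq1\quad\forall x,\qquad\sum_xM_x^2\leq k\id.
\end{equation}
Replacing $M_x$ with $|M_x|$ shows that $\hpi_k(\rho)$ is the maximum of $\pair M\rho$ over $k$-feasible tests. Rescaling gives $\hpi_k\leq\hpi_{tk}\leq\sqrt t\,\hpi_k$ for $t\geq1$.

Both of our examples have the form $\rho_x=\psi_x/|\X|$, with pure states $\psi_x$ satisfying $\avg_x\psi_x=\id/d$. For such sources,
\begin{equation}\label{eq:frame}
 \hpi_k(\rho)=\sqrt{kd/|\X|}\qquad\text{whenever }kd\leq|\X|.
\end{equation}
Indeed, Cauchy--Schwarz bounds $\pair M\rho^2$ by $(\sum_x\Tr M_x^2)(\sum_x\Tr\rho_x^2)\leq kd/|\X|$, and the test $M_x=\sqrt{kd/|\X|}\,\psi_x$ attains this.

\subsection{Randomness extraction}

A hash family $\F$ is a random function $f\colon\X\to\{0,1\}^m$ with $m\geq1$, and we set $Z\coloneqq2^m$. It is \emph{$j$*-universal} if any $i\leq j$ distinct inputs all collide with probability exactly $Z^{1-i}$, and \emph{strongly $j$-universal} if their images are independent and uniform. Its error is
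\begin{equation}
 \Delta_\F(\rho)\coloneqq\frac12\sum_z\EE\Big\|\sum_x\Big(\ind{f(x)=z}-\frac1Z\Big)\rho_x\Big\|_1.
\end{equation}
We use three known results. First, every 2*-universal family obeys the leftover hash lemma \cite[Theorem~14]{RT}, which in the form of \cite[Lemma~8]{RC} reads
\begin{equation}\label{eq:lhl}
 \Delta_\F(\rho)\leq\hpi_{Z/4}(\rho).
\end{equation}
Second, every 4*-universal family with $|\X|\geq4$ satisfies $\Delta_\F(\rho)\geq\frac13\hpi_{Z/4}(\rho)$ \cite[Theorem~11]{RC}. Third, \cite[Lemma~10]{RC} gives
\begin{equation}\label{eq:exp}
 \lim_{n\to\infty}-\frac1n\log\hpi_{2^{nR}}(\rho^{\otimes n})=\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}\Big(\widetilde H^\uparrow_\alpha(X|E)_\rho-R\Big),
\end{equation}
where $\widetilde H^\uparrow_\alpha$ is the optimised sandwiched R\'enyi conditional entropy.

\subsection{On the tightness of a hash family}

Formally, $\Gamma_\F(d)$ is the least $\Gamma$ such that $\hpi_{Z/4}(\rho)\leq\Gamma\Delta_\F(\rho)$ for all sources on $\X$ with $\dim E\leq d$. It is at least $1$ for 2*-universal families, by~\eqref{eq:lhl}.

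\begin{lemma}\label{lem:basic}
If the operators $\rho_x$ commute, then $\hpi_{Z/4}(\rho)\leq\Gamma_\F(1)\Delta_\F(\rho)$. In general, $\Gamma_\F(d)\leq\sqrt d\,\Gamma_\F(1)$.
\end{lemma}
\begin{proof}
Suppose that $\rho_x=\sum_ep(e)p(x|e)\ket e\!\bra e$. If $M$ is $k$-feasible, then so is the scalar test $(\bra eM_x\ket e)_x$ for each $e$, and hence $\hpi_k(\rho)\leq\sum_ep(e)\hpi_k(p_{X|e})$. The first claim follows because $\Delta_\F(\rho)=\sum_ep(e)\Delta_\F(p_{X|e})$.

For general $\rho$, let $p_x=\Tr\rho_x$. Since $\sum_x\|M_x\|^2\leq\sum_x\Tr M_x^2\leq kd$, the scalar test $(\|M_x\|/\sqrt d)_x$ is $k$-feasible, so $\hpi_k(\rho)\leq\sqrt d\,\hpi_k(p)$. Discarding $E$ gives $\Delta_\F(p)\leq\Delta_\F(\rho)$, which proves the second claim.
\end{proof}

\section{Warm-up: A converse from a single output bit}

We begin by showing that only one output bit needs to be four-wise independent for a converse to hold. The argument introduces the two lemmas on which the later sections rely.

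From now on, $k\coloneqq Z/2$. Split the hash value as $f(x)=(\beta(x),\ve_x)$, where the \emph{bucket} $\beta(x)\in\{0,1\}^{m-1}$ takes $k$ values and the last bit is written as a \emph{sign} $\ve_x\in\{\pm1\}$. Applying the triangle inequality to the two outputs in each bucket gives
\begin{equation}\label{eq:split}
 \Delta_\F(\rho)\geq\frac12\sum_u\EE\Big\|\sum_xB_x^{(u)}\rho_x\Big\|_1,\qquad B_x^{(u)}\coloneqq\ind{\beta(x)=u}\,\ve_x.
\end{equation}
The first lemma is a version of the truncation step of~\cite{HM} and \cite[Lemma~14]{RC}, stated for variables of this type.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $B_x\in\{0,\pm1\}$ be random variables such that, for all $x,x',x''$,
\begin{equation}\label{eq:mom}
 \EE B_xB_{x'}=\frac{\delta_{xx'}}k,\qquad
 \EE|B_x|B_{x'}B_{x''}=\begin{cases}0&\text{if }x'\neq x'',\\ k^{-2}&\text{if }x'=x''\neq x.\end{cases}
\end{equation}
Let $M$ be $k$-feasible and suppose that $W\coloneqq\sum_xB_xM_x$ satisfies $\EE W^4\leq C\id$. For $t>0$, put $h(w)\coloneqq\operatorname{sgn}(w)(|w|-t)_+$ and $K_x\coloneqq k\EE[B_xh(W)]$. Then
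\begin{equation}
 \pair M\rho\leq tk\,\EE\Big\|\sum_xB_x\rho_x\Big\|_1+\pair K\rho,\qquad\|K_x\|\leq\frac1{2t},\qquad\sum_xK_x^2\leq\frac{Ck}{16t^2}\id.
\end{equation}
\end{lemma}
\begin{proof}
We have $M_x-K_x=k\EE[B_x(W-h(W))]$ and $\|W-h(W)\|\leq t$, which gives the first inequality. The scalar bound $|h(w)|\leq w^2/(4t)$ gives
\begin{equation}
 \pm K_x\leq\frac k{4t}\EE|B_x|W^2=\frac1{4t}\Big(M_x^2+\frac1k\sum_{x'\neq x}M_{x'}^2\Big)\leq\frac{\id}{2t}.
\end{equation}
Finally, $0\leq\EE(h(W)-\sum_xB_xK_x)^2=\EE h(W)^2-\frac1k\sum_xK_x^2$, and $h(W)^2\leq W^4/(16t^2)$.
\end{proof}

The second lemma supplies the fourth moments. Suppose that $x=(x_1,\ldots,x_c)$ ranges over a product of finite sets, and let $x_S$ be its restriction to $S\subseteq[c]$. The \emph{flattenings} of $M$ are the block matrices
\begin{equation}
 M^S\coloneqq\sum_x\ket{x_S}\!\bra{x_{\bar S}}\otimes M_x,\qquad\bar S\coloneqq[c]\setminus S.
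\end{equation}
For $S=\emptyset$ and $S=[c]$ we have $\|M^S\|^2=\|\sum_xM_x^2\|$. If the $M_x$ are scalars, then $\|M^S\|^2\leq\sum_xM_x^2$ for every $S$.

\begin{lemma}[Products of signs]\label{lem:chaos}
Let $\ve_a(i)$ be independent uniform signs, and write $\ve_y\coloneqq\prod_{a\in T}\ve_a(y_a)$ for a tuple $y$ indexed by $T\subseteq[c]$. For any test $M$, any $T$, and any vectors $\xi_y\in E$ indexed by such tuples,
\begin{equation}\label{eq:chaos}
 \EE\Big\|\Big(\sum_x\ve_xM_x\Big)\sum_y\ve_y\xi_y\Big\|^2\leq3^{|T|}\max_S\|M^S\|^2\sum_y\|\xi_y\|^2.
\end{equation}
In particular, $\EE(\sum_x\ve_xM_x)^4\leq3^c\max_S\|M^S\|^2\sum_xM_x^2$.
\end{lemma}
\begin{proof}
For a single family of signs and arbitrary vectors, $\EE\|\sum_i\ve(i)v_i\|^2=\sum_i\|v_i\|^2$ and
\begin{equation}
 \EE\Big\|\sum_{i,j}\ve(i)\ve(j)v_{ij}\Big\|^2=\Big\|\sum_iv_{ii}\Big\|^2+\sum_{i<j}\|v_{ij}+v_{ji}\|^2\leq\Big\|\sum_iv_{ii}\Big\|^2+2\sum_{i,j}\|v_{ij}\|^2.
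\end{equation}
Apply the first relation to each coordinate outside $T$ and the second to each coordinate in $T$, one at a time. This bounds the left-hand side of~\eqref{eq:chaos} by
\begin{equation}
 \sum_{U\subseteq T}2^{|T\setminus U|}\sum_{y_{T\setminus U}}\sum_{x_{\bar U}}\Big\|\sum_{x_U}M_x\,\xi_{(x_U,y_{T\setminus U})}\Big\|^2\leq\sum_{U\subseteq T}2^{|T\setminus U|}\,\|M^{\bar U}\|^2\sum_y\|\xi_y\|^2,
\end{equation}
and the weights sum to $3^{|T|}$. For the last claim, take $T=[c]$ and $\xi_y=M_y\xi$ with $\xi\in E$ arbitrary.
\end{proof}

For independent uniform signs $(\eta_x)_x$ and $k$-feasible $M$, the case $c=1$ reads
\begin{equation}\label{eq:pairs}
 P(M)\coloneqq\EE\Big(\sum_x\eta_xM_x\Big)^4\leq3k^2\id.
\end{equation}
Note that $P(M)$ is the sum of the products $M_xM_{x'}M_{x''}M_{x'''}$ over those quadruples that split into two equal pairs.

\begin{proposition}[One four-wise independent bit suffices]\label{prop:bit}
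Let the buckets $\beta(x)$ be uniform and pairwise independent, and let $\eta_x$ be four-wise independent uniform signs, independent of $\beta$. Then every source satisfies
\begin{equation}\label{eq:bit}
 \sum_u\EE\Big\|\sum_{x:\beta(x)=u}\eta_x\rho_x\Big\|_1\geq\frac12\,\hpi_k(\rho).
\end{equation}
In particular, the family $f=(\beta,\eta)$ has $\Gamma_\F(d)\leq4$ for all $d$.
\end{proposition}
\begin{proof}
Fix $u$. The variables $B_x=\ind{\beta(x)=u}\eta_x$ satisfy~\eqref{eq:mom}. For a test $M$ attaining $\hpi_k(\rho)$,
\begin{equation}
 \EE W^4=k^{-2}P(M)+(k^{-1}-k^{-2})\sum_xM_x^4\leq4\id.
\end{equation}
Lemma~\ref{lem:trunc} with $t=1$ shows that $2K$ is $k$-feasible, so that $\hpi_k(\rho)\leq k\EE\|\sum_xB_x\rho_x\|_1+\frac12\hpi_k(\rho)$. Averaging over the $k$ buckets gives~\eqref{eq:bit}, and~\eqref{eq:split} gives the bound on the gap.
\end{proof}

For scalar $\rho_x$, the signs in~\eqref{eq:bit} can be exchanged for any others that obey a scalar Khintchine inequality, at the cost of a constant. We now exploit this freedom.

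\section{Classical tightness without quantum tightness}

\subsection{One-shot and asymptotic separation}

\begin{theorem}[The converse is not quantum-proof]\label{thm:sep}
Let $d\geq2$ and $|\X|>d^8$ be powers of two. There is a source $\rho$, with $X$ uniform on $\X$ and $\dim E=d$, that has the following property. For all $n\geq1$ and $1\leq m\leq n\log(|\X|/d^8)$, some strongly 3-universal family $\F_n$ of functions $\X^n\to\{0,1\}^m$ satisfies $\Gamma_{\F_n}(1)\leq42$ and
\begin{equation}\label{eq:sep}
 \Delta_{\F_n}(\rho^{\otimes n})\leq3^n\sqrt{\frac Z{|\X|^n}},\qquad\text{whereas}\qquad\hpi_{Z/4}(\rho^{\otimes n})=\frac12\sqrt{\frac{Zd^n}{|\X|^n}}.
\end{equation}
In particular, $\Gamma_{\F_1}(d)\geq\sqrt d/6$. For $m=\lceil nR\rceil$ with $0<R\leq\log(|\X|/d^8)$,
\begin{equation}\label{eq:sepexp}
 \liminf_{n\to\infty}-\frac1n\log\Delta_{\F_n}(\rho^{\otimes n})\geq\frac{\log|\X|-R}2-\log3.
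\end{equation}
When $d\geq16$, this is strictly larger than the exponent $\frac12(\log|\X|-\log d-R)$ of every sequence of 4*-universal families.
\end{theorem}

By Lemma~\ref{lem:basic}, the one-shot gap is optimal up to a constant. The same lemma shows that no sequence of families with bounded $\Gamma_{\F_n}(1)$ can improve on~\eqref{eq:sepexp} by more than $\log3$.

\begin{remark}[Proof idea]
The adversary holds a phase state whose off-diagonal matrix elements are distinct characters of the input. Her state conditioned on the key therefore deviates from its mean by a matrix whose entries are Fourier coefficients of the hash. Under random binning these behave like independent signs, and a $d\times d$ matrix of such signs has trace norm of order $d^{3/2}$. We arrange instead for them to be products $\phi(j)\phi'(j')$, which gives trace norm of order $d$ but preserves the scalar Khintchine inequality. To prescribe the Fourier coefficients of a $\pm1$-valued function, we let a part of the input that is unknown to the adversary enumerate the frequencies, as in the Maiorana--McFarland construction of bent functions~\cite{McF}.
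\end{remark}

\subsection{The source and the hash family}

\emph{The source.} Index a basis of $E$ by the field $\mathbb F_d$. Write $s_j\coloneqq(j,j^3)$ as a string of $2\log d$ bits, and regard it as an element of $\W\coloneqq\mathbb Z_4^{2\log d}$, so that $|\W|=d^4$.

The differences $s_j-s_{j'}$ with $j\neq j'$ are nonzero and all distinct. Indeed, modulo $2$ such a difference determines $j+j'\neq0$ and $j^3+j'^3=(j+j')^3+jj'(j+j')$, hence $jj'$, and hence the set $\{j,j'\}$. The two orders give different elements of $\W$ because $s_j-s_{j'}$ has an odd entry.

Let $\X=\W\times\Y$, where $\Y$ is a binary vector space of the appropriate size, and define
\begin{equation}
 \rho_{(w,y)}\coloneqq\frac{\psi_w}{|\X|},\qquad\ket{\psi_w}\coloneqq\frac1{\sqrt d}\sum_j\ii^{\,w\cdot s_j}\ket j.
\end{equation}
Since $\avg_w\psi_w=\id/d$, the value of $\hpi_{Z/4}$ in~\eqref{eq:sep} follows from~\eqref{eq:frame}. In the rest of this section we work with $n$ copies. Thus $w,s\in\W^n$, $y\in\Y^n$ and $j\in\mathbb F_d^n$, while $s_j$ and $\psi_w$ denote the corresponding concatenations and tensor products.

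\emph{Two arrays of signs.} The first is the deterministic array
\begin{equation}\label{eq:H}
 H(w,s)\coloneqq\frac{1-\ii}2\,\ii^{\,w\cdot s}+\frac{1+\ii}2\,\ii^{-w\cdot s}\in\{\pm1\}.
\end{equation}
Orthogonality of characters and $(1-\ii)^2+(1+\ii)^2=0$ give $\avg_sH(w,s)H(w',s)=\delta_{ww'}$.

The second is random. A difference $s=s_j-s_{j'}$ determines, and is determined by, the set $S=\{i\in[n]:j_i\neq j'_i\}$ together with $j_S$ and $j'_S$. For such $s$, put
\begin{equation}
 \gamma_s\coloneqq\phi_S(j_S)\,\phi'_S(j'_S),
\end{equation}
where all values of the functions $\phi_S,\phi'_S$ are independent uniform signs. For every other $s$, let $\gamma_s$ be the product of a fresh sign of type $\phi$ and a fresh sign of type $\phi'$. Set
\begin{equation}
 \nu\coloneqq|\Y|^n/k,\qquad q\coloneqq\nu/|\W|^n.
\end{equation}
These are positive integers by the assumption on $m$. Let $r_1,\ldots,r_q$ be further independent uniform signs.

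The $\nu$ variables $\gamma_sr_l$ are distinct monomials, each with one factor from each of three independent families of signs. They are therefore orthonormal, and the scalar case of Lemma~\ref{lem:chaos} with $c=3$ gives
\begin{equation}\label{eq:27}
 \EE\Big(\sum_{s,l}a_{s,l}\gamma_sr_l\Big)^4\leq27\,\|a\|^4\qquad\text{for all real }a.
\end{equation}

\emph{The hash family.} Independently for each $w$, let $\beta(w,\cdot)$ be a uniformly random affine map $\Y^n\to\mathbb F_2^{m-1}$. Call $w$ \emph{regular} if this map is onto. A union bound over the nontrivial linear combinations of the rows of its matrix gives
\begin{equation}\label{eq:irr}
 \Pr(w\text{ is not regular})\leq k/|\Y|^n=1/\nu.
\end{equation}
For regular $w$, every cell $C_{w,u}\coloneqq\{y:\beta(w,y)=u\}$ has $\nu$ elements.

Given $\beta$, the signs are chosen independently for each bucket $u$, as follows. Draw a copy of $(\gamma,r)$. For each regular $w$, label $C_{w,u}$ by an independent uniformly random bijection with $\W^n\times[q]$, and give the element $y$ with label $(s,l)$ the sign
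\begin{equation}
 \ve_{(w,y)}\coloneqq H(w,s)\,\gamma_s\,r_l.
\end{equation}
Inputs whose $w$ is not regular receive independent uniform signs. The family $\F_n$ is $f=(\beta,\ve)$.

\subsection{Analysis of the construction}

\begin{lemma}[Behaviour on classical sources]\label{lem:classical}
The family $\F_n$ is strongly 3-universal, and $\Gamma_{\F_n}(1)\leq42$.
\end{lemma}
\begin{proof}
Three distinct points of a binary vector space are affinely independent, so the buckets are uniform and three-wise independent. Condition on $\beta$ and fix a bucket $u$.

Two distinct inputs in this bucket with the same regular $w$ have different labels, so their signs are orthogonal. For regular $w\neq w'$ the labels are independent, and the correlation of the signs is $\nu^{-1}\avg_sH(w,s)H(w',s)=0$. The remaining signs are independent of all others. Moreover, negating those signs and all $r_l$ negates every sign in the bucket, so odd moments vanish. The signs are thus uniform and three-wise independent given $\beta$, which proves strong 3-universality.

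We next show that, still conditionally on $\beta$, every real vector $a$ indexed by the bucket satisfies
\begin{equation}\label{eq:108}
 \EE\Big(\sum_xa_x\ve_x\Big)^4\leq108\,\|a\|^4.
\end{equation}
Decompose $a=\bar a+a'$ orthogonally, where $\bar a$ equals the mean $\bar a(w)$ of $a$ on each cell with regular $w$ and vanishes elsewhere. Whatever the labelling,
\begin{equation}
 \sum_x\bar a_x\ve_x=\sum_{s,l}\Big(\sum_w\bar a(w)H(w,s)\Big)\gamma_sr_l.
\end{equation}
The squares of these coefficients sum to $\nu\sum_w\bar a(w)^2=\|\bar a\|^2$, so by~\eqref{eq:27} the fourth moment of this part is at most $27\|\bar a\|^4$.

For the other part, condition also on $(\gamma,r)$. Then $\sum_xa'_x\ve_x=\sum_wY_w$, where the contributions $Y_w$ of the cells are independent. Let $a'_w$ be the restriction of $a'$ to $C_{w,u}$. For regular $w$ its entries sum to zero. Using the less frequent sign in the cell, we can therefore write $Y_w$ as $\pm2$ times the sum of a fixed number $N\leq\nu/2$ of entries of $a'_w$, sampled without replacement. In particular, $Y_w$ has mean zero. By Hoeffding's theorem \cite[Theorem~4]{Hoeffding}, the expectation of a continuous convex function of such a sum does not decrease if we sample with replacement instead. Hence
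\begin{equation}
 \EE Y_w^2\leq\frac{4N}\nu\|a'_w\|^2\leq2\|a'_w\|^2,\qquad
 \EE Y_w^4\leq16\Big(\frac N\nu+\frac{3N^2}{\nu^2}\Big)\|a'_w\|^4\leq20\|a'_w\|^4.
\end{equation}
For the other $w$, the variable $Y_w$ is a sum with independent signs, so it also has mean zero and obeys the two final bounds. It follows that
\begin{equation}
 \EE\Big(\sum_wY_w\Big)^4=\sum_w\EE Y_w^4+3\sum_{w\neq w'}\EE Y_w^2\,\EE Y_{w'}^2\leq20\|a'\|^4.
\end{equation}
Minkowski's inequality and $\|\bar a\|+\|a'\|\leq\sqrt2\|a\|$ now give~\eqref{eq:108}.

The second moment of $\sum_xa_x\ve_x$ is $\|a\|^2$, so H\"older's inequality turns~\eqref{eq:108} into
\begin{equation}
 \EE\Big|\sum_xa_x\ve_x\Big|\geq\frac{\|a\|}{\sqrt{108}}\geq\frac1{\sqrt{108}}\EE\Big|\sum_xa_x\eta_x\Big|,
\end{equation}
where $\eta_x$ are independent uniform signs. Apply this to the restriction of a probability distribution $p$ to each bucket, and average over $\beta$. By~\eqref{eq:split} and~\eqref{eq:bit}, we obtain $\Delta_{\F_n}(p)\geq\hpi_k(p)/(4\sqrt{108})\geq\hpi_{Z/4}(p)/42$.
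\end{proof}

\begin{lemma}[Behaviour on the phase states]\label{lem:lowrank}
For every realisation of $\gamma$, the operator $G\coloneqq\avg_w\psi_w\sum_sH(w,s)\gamma_s$ satisfies $\|G\|_1\leq\sqrt2\cdot3^n$.
\end{lemma}
\begin{proof}
Let $A$ be the matrix with entries $A_{jj'}=d^{-n}\gamma_{s_j-s_{j'}}$. Inserting~\eqref{eq:H} and averaging over $w$ gives $G=\frac{1+\ii}2A+\frac{1-\ii}2A^{\mathsf T}$, so $\|G\|_1\leq\sqrt2\|A\|_1$. Let $\mathcal D$ be the dephasing channel on one copy of $E$. Sorting the entries of $A$ by the set $S$ on which $j$ and $j'$ differ, we find
\begin{equation}
 A=d^{-n}\sum_{S\subseteq[n]}(\mathrm{id}-\mathcal D)^{\otimes S}\big(\ket{\phi_S}\!\bra{\phi'_S}\big)\otimes\id_{[n]\setminus S}.
\end{equation}
The rank-one sign matrix has trace norm $d^{|S|}$, the identity has trace norm $d^{n-|S|}$, and $(\mathrm{id}-\mathcal D)^{\otimes S}$ is a signed sum of $2^{|S|}$ channels. Thus $\|A\|_1\leq\sum_S2^{|S|}=3^n$.
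\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Given Lemma~\ref{lem:classical}, it remains to bound the error on $\rho^{\otimes n}$. For regular $w$, the number of $y$ with $f(w,y)=(u,\pm)$ is
\begin{equation}\label{eq:counts}
 \frac12\Big(\nu\pm\sum_lr_l\sum_sH(w,s)\gamma_s\Big),
\end{equation}
where $(\gamma,r)$ is the copy belonging to $u$. For every $w$, regular or not, these numbers are nonnegative and sum to $|\Y|^n$ over all outputs. Let $\omega$ be the state of key and adversary obtained by using them for all $w$. Its trace distance from the true hashed state is at most the fraction of $w$ that are not regular, whose mean is at most $1/\nu$ by~\eqref{eq:irr}.

By~\eqref{eq:counts}, the block of $\omega$ at the output $(u,\pm)$ differs from $\rho_E^{\otimes n}/Z$ by $\pm(\sum_lr_l)G/(2|\Y|^n)$. We have $\EE|\sum_lr_l|\leq\sqrt q$ and $\sqrt{Z/|\X|^n}=\sqrt{2q}/\nu$, so Lemma~\ref{lem:lowrank} yields
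\begin{equation}
 \Delta_{\F_n}(\rho^{\otimes n})\leq\frac1\nu+\frac Z2\cdot\frac{\sqrt{2q}\;3^n}{2|\Y|^n}=\frac1\nu+\frac{3^n}2\,\frac{\sqrt{2q}}\nu\leq3^n\sqrt{\frac Z{|\X|^n}}.
\end{equation}
This proves~\eqref{eq:sep}, from which the bound on $\Gamma_{\F_1}(d)$ and~\eqref{eq:sepexp} follow. The exponent of 4*-universal families is that of $\hpi_{Z/4}(\rho^{\otimes n})$, since their error lies within a factor of three of it.
\end{proof}

\section{Privacy amplification with tabulation hashing}

Throughout this section $c\geq2$, $\X=(\{0,1\}^b)^c$, and $f$ is given by~\eqref{eq:tab} with independent, strongly 4-universal tables. In any set of one, two, or three distinct inputs, some table entry is used an odd number of times, so $f$ is strongly 3-universal. It is not 4*-universal, because the hash values at the four corners of a combinatorial rectangle sum to zero.

\subsection{A two-sided leftover hash lemma}

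The dependence along rectangles can be accounted for by constraining the flattenings of the test. Recalling that $k=Z/2$, define
\begin{equation}\label{eq:tau}
 \tau(\rho)\coloneqq\max\big\{\pair M\rho\;\big|\;M\text{ is $k$-feasible},\ \|M^S\|\leq k\ \ \forall S\subseteq[c]\big\}.
\end{equation}
The constraints for $S=\emptyset$ and $S=[c]$ already follow from $k$-feasibility, as $\sqrt k\leq k$. For scalar tests, all of them do.

\begin{theorem}[Error of tabulation hashing]\label{thm:tab}
Every source satisfies
\begin{equation}
 3^{-c}\,\tau(\rho)\leq\Delta_{\rm tab}(\rho)\leq\tau(\rho).
\end{equation}
\end{theorem}
\begin{proof}
For a tuple $y$ indexed by $S$, write $f(y)=\bigoplus_{a\in S}g_a(y_a)$, and let $\beta(y)$ and $\ve_y$ be its bucket and sign. Every moment evaluated below involves at most four entries of each table, so it can be computed as if the tables were fully random.

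\emph{Achievability.} For each $f$ and $z$, choose a Hermitian contraction $G_z$ attaining the trace norm in the definition of $\Delta_{\rm tab}(\rho)$. Expand $G_z=\sum_\chi\chi(z)\widehat G_\chi$ in the characters of $\mathbb F_2^m$. Parseval's identity gives $\sum_\chi\widehat G_\chi^2\leq\id$. Then $\Delta_{\rm tab}(\rho)=\pair M\rho$ for
\begin{equation}
 M_x\coloneqq\frac12\EE\Big[G_{f(x)}-\avg_zG_z\Big]=\frac12\sum_{\chi\neq1}\EE\big[\chi(f(x))\,\widehat G_\chi\big],
\end{equation}
and clearly $\|M_x\|\leq1$. Take unit vectors $\xi=(\xi_y)$ and $\zeta=(\zeta_{y'})$ with components in $E$, indexed by the tuples on $S$ and on $\bar S$ respectively. Put $\xi(\chi)\coloneqq\sum_y\chi(f(y))\xi_y$, and define $\zeta(\chi)$ likewise. Then
\begin{equation}
 \bra\xi M^S\ket\zeta=\frac12\sum_{\chi\neq1}\EE\bra{\xi(\chi)}\widehat G_\chi\ket{\zeta(\chi)}.
\end{equation}
For $S\neq\emptyset$ and $\chi\neq1$, pairwise independence gives $\EE\|\xi(\chi)\|^2=1$. If $S$ and $\bar S$ are both nonempty, each term is therefore at most one in modulus, and $\|M^S\|\leq k$. If $S=[c]$, then $\zeta(\chi)=\zeta$ and $\sum_\chi\|\widehat G_\chi\zeta\|^2\leq1$, so Cauchy--Schwarz gives $\|M^S\|\leq\sqrt Z/2$, that is, $\sum_xM_x^2\leq\frac Z4\id$. Hence $M$ is feasible in~\eqref{eq:tau}.

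\emph{Converse.} By~\eqref{eq:split}, some bucket $u$ satisfies $k\EE\|\sum_xB_x\rho_x\|_1\leq2\Delta_{\rm tab}(\rho)$, where $B_x\coloneqq B_x^{(u)}$. Strong 3-universality gives~\eqref{eq:mom}. Let $M$ attain $\tau(\rho)$, and define $W$ and $K$ as in Lemma~\ref{lem:trunc} with $t\coloneqq3^c/4$. We will show that $2K$ is feasible in~\eqref{eq:tau}. The lemma then gives $\tau(\rho)\leq2t\Delta_{\rm tab}(\rho)+\frac12\tau(\rho)$, which is the claim.

A quadruple of inputs contributes to $\EE W^4$ only if it uses every table entry an even number of times. Such a quadruple either splits into two equal pairs or consists of four distinct inputs. In the latter case three of the buckets are independent and the fourth is their sum, so all four equal $u$ with probability $k^{-3}$. Consequently,
\begin{equation}
 \EE W^4=k^{-3}\,\EE\Big(\sum_x\ve_xM_x\Big)^4+(k^{-2}-k^{-3})P(M)+(k^{-1}-k^{-2})\sum_xM_x^4\leq(3^c+4)\id,
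\end{equation}
by Lemma~\ref{lem:chaos} and~\eqref{eq:pairs}. Since $t\geq1$ and $4t^2\geq3^c+4$, the test $2K$ is $k$-feasible.

It remains to bound $K^S$ when $S$ and $\bar S$ are nonempty. For unit vectors $\xi,\zeta$ as above and a bucket $v$, put
\begin{equation}
 \xi[v]\coloneqq\sum_{y:\beta(y)=v}\ve_y\xi_y,\qquad\zeta[v]\coloneqq\sum_{y':\beta(y')=u\oplus v}\ve_{y'}\zeta_{y'}.
\end{equation}
Since $|h(w)|\leq w^2/(4t)$, we can write $h(W)=WDW$ with $\|D\|\leq1/(4t)$. Thus
\begin{equation}\label{eq:KS}
 \big|\bra\xi K^S\ket\zeta\big|=k\,\Big|\EE\sum_v\bra{\xi[v]}h(W)\ket{\zeta[v]}\Big|\leq\frac k{4t}\Big(\EE\sum_v\|W\xi[v]\|^2\Big)^{\frac12}\Big(\EE\sum_v\|W\zeta[v]\|^2\Big)^{\frac12}.
\end{equation}
Expanding the first bracket gives
\begin{equation}
 \sum_{x,x',y_1,y_2}\EE[\ve_x\ve_{x'}\ve_{y_1}\ve_{y_2}]\,\Pr\big(\beta(x)=\beta(x')=u,\ \beta(y_1)=\beta(y_2)\big)\bra{\xi_{y_1}}M_xM_{x'}\ket{\xi_{y_2}}.
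\end{equation}
Whenever the expectation of the signs is nonzero, each table entry occurs an even number of times, and so $\beta(y_1)\oplus\beta(y_2)=\beta(x)\oplus\beta(x')$ identically. The probability then equals $k^{-2}+(k^{-1}-k^{-2})\delta_{xx'}$, and $x=x'$ forces $y_1=y_2$. The sum is therefore
\begin{equation}
 k^{-2}\,\EE\Big\|\Big(\sum_x\ve_xM_x\Big)\sum_y\ve_y\xi_y\Big\|^2+(k^{-1}-k^{-2})\sum_{x,y}\|M_x\xi_y\|^2\leq3^{c-1}+1,
\end{equation}
where we used Lemma~\ref{lem:chaos} with $|S|\leq c-1$. The same bound holds for $\zeta$. By~\eqref{eq:KS}, $\|K^S\|\leq k(3^{c-1}+1)/3^c\leq k/2$, as required.
\end{proof}

\subsection{Exact order of the gap}

We now determine how much the additional constraints in~\eqref{eq:tau} can matter.

\begin{theorem}[Gap of tabulation hashing]\label{thm:gap}
Let $c\geq2$ and $b,m,d\geq1$, and put $\lambda\coloneqq\min\{b,\log d\}$. There is a constant $a_c>0$, depending only on $c$, such that
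\begin{equation}
 a_c\Big(1+\frac\lambda m\Big)^{\frac{c-1}2}\leq\Gamma_{\rm tab}(d)\leq18^{\frac c2}\Big(2+\frac{(c-1)\lambda}m\Big)^{\frac{c-1}2}.
\end{equation}
\end{theorem}

The upper bound is where the positivity of the source enters, since it allows us to replace a test by any test that dominates it. We regard $(M_x^2/k)_x$ as a subnormalised measurement, and pinch it until it factorises into commuting conditional measurements, one for each character. The slack between $\sqrt k$ and $k$ in~\eqref{eq:tau} allows the pinching to be coarse.

\begin{lemma}[Domination by tests with small flattenings]\label{lem:dom}
Let $\kappa>1$ and $L\coloneqq1+\lceil\lambda/\log\kappa\rceil$. For every $k$-feasible test $M$ on a space of dimension at most $d$, there is a $k$-feasible test $M'$ with
\begin{equation}
 M_x\leq L^{\frac{c-1}2}M'_x\quad\forall x,\qquad\|M'^S\|\leq\sqrt k\,(\kappa+1)^{\frac{c-1}2}\quad\forall S\subseteq[c].
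\end{equation}
\end{lemma}
\begin{proof}
For $Q\geq0$, let $\overline Q$ be obtained by rounding each eigenvalue of $Q$ up to the nearest of the numbers $\|Q\|\kappa^{-j}$, $0\leq j<L$. Then $\overline Q$ has at most $L$ distinct eigenvalues, it is invertible unless $Q=0$, and
\begin{equation}
 Q\leq\overline Q\leq\kappa Q+2^{-\lambda}\|Q\|\id.
\end{equation}
If $2^b$ positive operators satisfy $\sum_iQ_i\leq\id$, then $\sum_i\|Q_i\|\leq\min\{2^b,d\}=2^\lambda$, and hence
\begin{equation}\label{eq:round}
 \sum_i\overline{Q_i}\leq(\kappa+1)\id.
\end{equation}
Write $\mathcal P_V$ for pinching by the spectral projections of $V$, and adopt the convention $0^{-1}=0$. Starting from $T_x^{(0)}\coloneqq M_x^2/k$, define for $a=1,\ldots,c-1$
\begin{equation}
 Q_a\coloneqq\sum_{x_{a+1},\ldots,x_c}T_x^{(a-1)},\qquad V_a\coloneqq\overline{Q_a},\qquad T_x^{(a)}\coloneqq V_a^{-1}\,\mathcal P_{V_a}\big(T_x^{(a-1)}\big),
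\end{equation}
and finally put $V_c\coloneqq T_x^{(c-1)}$. All of these operators are positive, and $Q_a$ and $V_a$ depend only on $x_1,\ldots,x_a$.

Since $Q_a$ commutes with $V_a$, we have $\sum_{x_{a+1},\ldots,x_c}T_x^{(a)}=V_a^{-1}Q_a\leq\id$. Thus~\eqref{eq:round} applies at every step, and gives
\begin{equation}\label{eq:V}
 \sum_{x_a}V_a\leq(\kappa+1)\id\quad(a<c),\qquad\sum_{x_c}V_c\leq\id.
\end{equation}
Next, $T_x^{(a)}$ commutes with $V_1,\ldots,V_a$. Indeed, if this holds at step $a-1$, then $Q_a$ commutes with $V_1,\ldots,V_{a-1}$, hence so do the spectral projections of $V_a$, and hence so does $T_x^{(a)}$; it commutes with $V_a$ because it has been pinched. In particular, $V_1,\ldots,V_c$ commute with one another for each $x$.

Put $R_x^{(a)}\coloneqq V_1\cdots V_aT_x^{(a)}$. By the commutation just established,
\begin{equation}
 R_x^{(a)}=\mathcal P_{V_a}\big(R_x^{(a-1)}\big),\qquad\sum_{x_{a+1},\ldots,x_c}R_x^{(a)}=V_1\cdots V_{a-1}Q_a=\sum_{x_{a+1},\ldots,x_c}R_x^{(a-1)}.
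\end{equation}
So each step preserves $\sum_xR_x^{(a)}$ and does not increase $\|R_x^{(a)}\|$. It follows that
\begin{equation}
 M'_x\coloneqq\big(kR_x^{(c-1)}\big)^{1/2}=\sqrt k\,(V_1\cdots V_c)^{1/2}
\end{equation}
is $k$-feasible. The pinching inequality~\cite{Hayashi} states that $T\leq L\,\mathcal P_V(T)$ when $T\geq0$ and $V$ has at most $L$ distinct eigenvalues. Hence $M_x^2\leq L^{c-1}M_x'^2$, and operator monotonicity of the square root gives $M_x\leq|M_x|\leq L^{(c-1)/2}M'_x$.

To bound the flattenings, write $M'_x=\sqrt k\,A_xC_x$ with $A_x\coloneqq\prod_{a\in\bar S}V_a^{1/2}$ and $C_x\coloneqq\prod_{a\in S}V_a^{1/2}$. By Cauchy--Schwarz,
\begin{equation}
 \big|\bra\xi M'^S\ket\zeta\big|^2\leq k\sum_x\|A_x\xi_{x_S}\|^2\sum_x\|C_x\zeta_{x_{\bar S}}\|^2.
\end{equation}
For fixed $x_S$, sum $A_x^2$ over the variables $x_a$ with $a\in\bar S$, in decreasing order of $a$. At each stage $V_a$ is the only remaining factor that depends on $x_a$, and it commutes with the others. Thus~\eqref{eq:V} gives $\sum_{x_{\bar S}}A_x^2\leq(\kappa+1)^{|\bar S\setminus\{c\}|}\id$. In the same way, $\sum_{x_S}C_x^2\leq(\kappa+1)^{|S\setminus\{c\}|}\id$. The two exponents add up to $c-1$.
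\end{proof}

Factors arising from pinching are often artefacts of a proof, but here they are necessary. To see this, we give the adversary a superposition over different ways of dividing a fixed number of leaked bits among the characters. The amplitudes are Haar functions on dyadic boxes of equal volume, the orthogonal system used in Roth's discrepancy bound~\cite{Roth}.

\begin{lemma}[A superposition of leaked prefixes]\label{lem:haar}
Let $J\geq1$ be an integer with $cmJ\leq\lambda$. There is a source with $\dim E\leq d$ and
\begin{equation}
 \Delta_{\rm tab}(\rho)\leq\sqrt2\cdot12^c\binom{J+c-1}{c-1}^{-1/2}\hpi_{Z/4}(\rho).
\end{equation}
\end{lemma}
\begin{proof}
For a character $i=i_1\ldots i_b$ and $0\leq j<b$, let $\ket{e_j(i)}\coloneqq(-1)^{i_{j+1}}\ket{i_1\ldots i_j}\in\mathbb C^{2^j}$. Averaging first over the bit in position $\max\{j,j'\}+1$ shows that $\avg_i\ket{e_j(i)}\!\bra{e_{j'}(i)}$ vanishes for $j\neq j'$; for $j=j'$ it equals $2^{-j}\id$.

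Let $\J$ be the set of tuples $j=(j_1,\ldots,j_c)$ of nonnegative multiples of $m$ with sum $mJ$. Then $|\J|=\binom{J+c-1}{c-1}$, and $j_a\leq b/c<b$. Define
\begin{equation}
 \ket{e_j(x)}\coloneqq\bigotimes_a\ket{e_{j_a}(x_a)},\qquad\ket{\psi_x}\coloneqq\frac1{\sqrt{|\J|}}\bigoplus_{j\in\J}\ket{e_j(x)},\qquad\rho_x\coloneqq\frac{\psi_x}{|\X|}.
\end{equation}
The dimension is $d_0=|\J|Z^J\leq(J+1)^{c-1}2^{mJ}\leq2^{cmJ}\leq2^\lambda$, and $\avg_x\psi_x=\id/d_0$. Since $Zd_0\leq2^{2b}\leq|\X|$, Eq.~\eqref{eq:frame} gives
\begin{equation}\label{eq:haarpi}
 \hpi_{Z/4}(\rho)=\frac12\sqrt{|\J|Z^{J+1}/|\X|}.
\end{equation}
For an output $z$, the $(j,j')$ block of $\sum_x(\ind{f(x)=z}-\frac1Z)\rho_x$ is $Y_{jj'}/(|\X||\J|)$, where
\begin{equation}\begin{aligned}
 Y_{jj'}&=\sum_x\Big(\ind{f(x)=z}-\frac1Z\Big)\ket{e_j(x)}\!\bra{e_{j'}(x)}\\
 &=\frac1Z\sum_{\chi\neq1}\chi(z)\bigotimes_a\sum_i\chi(g_a(i))\ket{e_{j_a}(i)}\!\bra{e_{j'_a}(i)}.
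\end{aligned}\end{equation}
The first line and pairwise independence give $\EE\|Y_{jj'}\|_2^2\leq|\X|/Z$. In the second line, the $a$th tensor factor has rank at most $2^{\min\{j_a,j'_a\}}$. In terms of the integer $\ell\coloneqq\sum_a|j_a-j'_a|/(2m)$, this gives
\begin{equation}
 \operatorname{rank}Y_{jj'}\leq\min\{Z^J,\,Z^{J+1-\ell}\}\leq2^{1-\ell}Z^J.
\end{equation}
Now use $\|Y\|_1\leq\sqrt{\operatorname{rank}Y}\,\|Y\|_2$ and $\sum_{j'}2^{-\ell/2}\leq(\sum_{v\in\mathbb Z}2^{-|v|/4})^c\leq12^c$. Summing over blocks and outputs,
\begin{equation}
 \Delta_{\rm tab}(\rho)\leq\frac Z{2|\X||\J|}\sum_{j,j'}\sqrt{2^{1-\ell}Z^{J-1}|\X|}\leq\sqrt2\cdot12^c\cdot\frac12\sqrt{Z^{J+1}/|\X|}.
\end{equation}
Comparing with~\eqref{eq:haarpi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:dom} with $\kappa=Z^{1/(c-1)}$ to a test attaining $\hpi_k(\rho)$. Then $L\leq2+(c-1)\lambda/m$ and $\|M'^S\|\leq\sqrt k\,(2\kappa)^{(c-1)/2}=2^{c/2}k$, so $2^{-c/2}M'$ is feasible in~\eqref{eq:tau}. Positivity of $\rho$ and Theorem~\ref{thm:tab} give
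\begin{equation}
 \hpi_{Z/4}(\rho)\leq\hpi_k(\rho)\leq L^{\frac{c-1}2}\pair{M'}\rho\leq2^{\frac c2}L^{\frac{c-1}2}\tau(\rho)\leq18^{\frac c2}L^{\frac{c-1}2}\Delta_{\rm tab}(\rho).
\end{equation}
For the lower bound, take $J=\lfloor\lambda/(cm)\rfloor$. Then
\begin{equation}
 \Gamma_{\rm tab}(d)\geq\frac{1}{\sqrt2\cdot12^c}\binom{J+c-1}{c-1}^{1/2}\geq\frac{(J+1)^{(c-1)/2}}{12^c\sqrt{2(c-1)!}},
\end{equation}
by Lemma~\ref{lem:haar} if $J\geq1$ and by~\eqref{eq:lhl} if $J=0$. Finally, $J+1\geq\max\{1,\lambda/(cm)\}\geq(1+\lambda/m)/(c+1)$.
\end{proof}

\subsection{Error exponent}

\begin{corollary}[Exponent of tabulation hashing]\label{cor:exp}
Let $\rho$ be any source and let $R>0$. Encode $n$ source symbols injectively into $c_n\geq2$ characters of $b_n$ bits, where $b_nc_n=O(n)$ and $b_n\to\infty$, and hash to $\lceil nR\rceil$ bits by tabulation. Then
\begin{equation}
 \lim_{n\to\infty}-\frac1n\log\Delta_{\rm tab}(\rho^{\otimes n})=\sup_{\alpha\in(1,2]}\frac{\alpha-1}\alpha\Big(\widetilde H_\alpha^\uparrow(X|E)_\rho-R\Big).
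\end{equation}
If $c_n$ is bounded, the error is moreover within a factor independent of $n$ of $\hpi_{Z/4}(\rho^{\otimes n})$.
\end{corollary}
\begin{proof}
An injective encoding does not change $\hpi_{Z/4}$. Since $(c_n-1)\lambda/m\leq b_nc_n/m=O(1)$, Theorem~\ref{thm:gap} bounds the gap by $2^{O(c_n)}$, and $c_n=o(n)$. Combine this with~\eqref{eq:lhl} and~\eqref{eq:exp}.
\end{proof}

\begin{remark}
The condition $b_n\to\infty$ cannot be dropped. Fix $b$, and take fully random tables and $n=bc$ uniform input bits. Let $\mu\coloneqq2^{-b/2}\EE|\eta_1+\cdots+\eta_{2^b}|$, which is less than one. Bounding the error by half the sum of the moduli of the nontrivial Fourier coefficients of the output distribution gives $\Delta_{\rm tab}\leq\frac Z2\mu^c2^{-n/2}$. For $R<\frac2b\log\frac1\mu$, this is exponentially smaller than the value $\frac12\sqrt{Z/2^n}$ given by the leftover hash lemma.
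\end{remark}

\subsection{Connections with operator norms}

When $m=1$, the constraint $\|M_x\|\leq1$ is redundant. The quantity $\sqrt2\,\hpi_{1/2}(\rho)$ is then the row--column norm $\|\rho\|_{RC}$ of the non-commutative Khintchine inequality \cite{LPP}; see \cite[Lemma~15]{RC}. In this case Theorem~\ref{thm:gap} says that positive $d\times d$ matrices satisfy
\begin{equation}\label{eq:khin}
 \|\rho\|_{RC}\leq C_c\,(1+\log d)^{\frac{c-1}2}\;\EE\Big\|\sum_x\ve_1(x_1)\cdots\ve_c(x_c)\,\rho_x\Big\|_1
\end{equation}
for a constant $C_c$, and that the power of the logarithm is optimal.

Without positivity, no such inequality holds. For $c=2$ and the matrix units $\ket{x_1}\!\bra{x_2}$, the row--column norm is $d^{3/2}$ while the expectation is $d$. This is why the iterated Khintchine inequalities~\cite{HP,Pisier} must involve every flattening. On the positive cone, Eq.~\eqref{eq:khin} shows that the row and column flattenings suffice up to a polylogarithmic factor. By Theorem~\ref{thm:sep}, this relies on the product structure of the signs, and does not follow from their scalar Khintchine inequality.

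\section{Discussion}

Whether the leftover hash lemma describes a hash family accurately cannot be decided from classical sources alone. Any hypothesis that is to replace 4*-universality in the converse of~\cite{RC} has to exclude the families of Theorem~\ref{thm:sep}, even though they are strongly 3-universal and satisfy that converse, up to a constant, for all classical side information. On the other hand, Proposition~\ref{prop:bit} and Theorem~\ref{thm:gap} show that much less than 4*-universality can be enough. We have not found a structural condition that is both necessary and sufficient.

The separations do not affect security proofs, since in each case the true error is smaller than the bound. What they show is that the price of quantum side information depends on the hash family in a way that its classical performance does not reveal.

Our results have some limitations. The family in Theorem~\ref{thm:sep} has a long seed and is adapted to one source, part of which is uniform and hidden from the adversary. We do not know whether every source with non-commuting side information admits a separation of exponents once such uniform bits are appended. For tabulation, the dependence on $b$, $m$, and $d$ is sharp, but we have not optimised the dependence on the number of characters. It would also be interesting to know whether a classically tight family with a short seed can have a gap that is polynomial in $d$.

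\end{document}
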